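# The Price of Avoiding Negative Transfer in Gaussian Mutual Transfer Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

When every data unit is both a source and a target, it is natural to demand that no unit be harmed by the transfer. We call a procedure *safe* if, for all parameter values, every unit has risk at most that of its own least squares fit. In this article, we determine what safety costs for linear models with $d\ge3$ coefficients, Gaussian errors of known variance, and in-sample prediction loss, scaled so that least squares has risk $d$. The price is the extra risk needed to make an arbitrary estimator safe, measured on the subgroups and maximized over estimators and subgroup configurations. For $S$ subgroups of radius at most $\sqrt d$, it equals
$$d\,\operatorname{erf}\!\Big(\frac{\log_+(\tau/\sqrt d)}{2\sqrt d}\Big)+O(\sqrt d),\qquad \tau=S^{2/d},$$
uniformly in $d$ and $S$, with no separation condition. If the units share $p\ge3$ global coefficients, the formula holds with $\tau=\min(S^{2/d},d/p)$. Below the threshold $\tau\approx\sqrt d$ the price is far smaller than the error term: it is exponentially small in $d$ for bounded $\tau$, and superpolynomially small for $\tau\le\sqrt d/\log^2d$. Without global coefficients, safety can destroy asymptotically all of the benefit of transfer exactly when $\log S\gg d^{3/2}$.

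## 1. Introduction

Transfer learning uses data from source domains to improve learning in a target domain. Its main hazard is *negative transfer*, in which the target does worse than it would have done alone (Pan & Yang, 2010). The hazard matters most when many data owners pool their information. A good average performance is little comfort to an owner whose own predictions deteriorate.

Cheng et al. (2020) introduced mutual transfer learning (MTL) for this setting. There are $M$ data units, each of which is a target. Their model has two layers: $p$ global coefficients are shared by all units, and $q$ heterogeneous coefficients are shared, up to a random effect, within each of $S$ latent subgroups. Their theory gives oracle accuracy and an efficiency gain for every unit, asymptotically and under a minimal signal condition. In their climate application, however, the fitted model predicted worse than unit-level regression. They closed by asking whether this reflects a basic tension between inference and prediction.

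This suggests the following question. Suppose we insist that no unit ever has larger prediction risk than its own fit, in finite samples and even when the two-layer model is false. How much of the benefit of transfer must be given up when the model is true?

In this article, we answer the question for Gaussian errors of known variance, fixed designs, and in-sample prediction loss. Let $d=p+q\ge3$, and scale each unit so that its own fit has risk $d$. For subgroups of radius at most $\sqrt d$, and for $p=0$ or $p\ge3$, the answer is governed by one number,
$$\tau=\min\{S^{2/d},\ d/p\}.\tag{1}$$
We prove that the worst-case price is
$$d\,\operatorname{erf}\!\Big(\frac{\log_+(\tau/\sqrt d)}{2\sqrt d}\Big)+O(\sqrt d),\tag{2}$$
and that it tends to zero rapidly when $\tau\le\sqrt d/\log^2d$. The upper bounds apply to every estimator, including the MTL estimator, and require no regularity of it.

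Three consequences follow as $d\to\infty$.

- With at most $d^{(1/4-\eta)d}$ subgroups, any estimator can be made exactly safe at a vanishing cost. The exponent $1/4$ is sharp when $p=0$.
- When $p=0$ and $\log S\sim\kappa d^{3/2}$, the price is the fraction $\operatorname{erf}(\kappa)$ of the unit-level risk.
- The first layer can pay for the safety of the second. Three global features keep the price at $O(\sqrt d\log d)$, and $\sqrt d\log^2d$ of them make it vanish, however many subgroups there are.

Existing guarantees are of two kinds. In multi-task learning, negative transfer is usually controlled at the level of rates (Duan & Wang, 2023; Kim, 2026), or asymptotically in the dimension for convex combinations of unit estimates (Blanchard et al., 2024). Exact safety is minimaxity in the sense of James & Stein (1961), and it is known for particular shrinkage rules. These shrink toward one source (Green & Strawderman, 1991), toward several targets (George, 1986; Bhagwat et al., 2026), or toward a Gaussian prior (Berger, 1982; Tan, 2015). The trade-off between local and worst-case risk goes back to Hodges & Lehmann (1952) and Bickel (1983); see Armstrong et al. (2023) for recent work on a scalar estimand. To our knowledge, the published literature contains neither a vanishing-cost conversion of arbitrary estimators into minimax ones nor the law (2).

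Our starting point is the classical duality between restricted Bayes problems and Fisher information (Hodges & Lehmann, 1952; Brown, 1971; Bickel, 1983). The new step is a sharp bound on how much the Fisher information of a Gaussian mixture can fall when mass is added. The matching construction borrows random coding and dispersion arguments from information theory (Polyanskiy et al., 2010; Ingber et al., 2013), with Gaussian weights on a uniform constellation as in Ling & Belfiore (2014). The vanishing bound uses the heat-flow identity behind Verdú (2010) and a score inequality of Jiang & Zhang (2009).

Section 2 defines the price and shows how it applies when the learnability structure is unknown. Section 3 gives an explicit safe rule for a fitted population. The main theorem and its consequences are in Section 4. All proofs are in the supplementary material.

**Notations.** Let $\varphi_t$ be the density of $\mathcal N(0,tI)$, let $\varphi=\varphi_1$, and let $B(x,r)$ be a closed Euclidean ball. The total mass of a measure $H$ is $|H|$. For a positive function $f$, not necessarily of integral one, put $\mathcal I(f)=\int\|\nabla f\|^2/f$. We write $\Delta$ for the Laplacian, $\log_+x=\max(\log x,0)$, and $\operatorname{erf}(x)=2\pi^{-1/2}\int_0^xe^{-t^2}dt$. The letters $c,C$ denote positive absolute constants that may change from line to line.

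## 2. Methodology

We first reduce the model to unit-level summaries, and then define the price of safety.

### 2.1. Safe Mutual Transfer

Unit $i$ observes
$$y_i=x_i\beta_i+z_i\vartheta_i+\varepsilon_i,\qquad\varepsilon_i\sim\mathcal N(0,\sigma_\varepsilon^2I),\qquad i=1,\dots,M,$$
with $\beta_i\in\mathbb R^p$ and $\vartheta_i\in\mathbb R^q$. The two-layer structure says that all $\beta_i$ are equal and that each $\vartheta_i$ is one of $S$ subgroup values plus a random effect. We condition on the random effects.

**Assumption 2.1.** The errors are independent across units and $\sigma_\varepsilon$ is known. Each design $F_i=(x_i,z_i)$ is fixed and has full column rank $d=p+q\ge3$.

This assumption is in force throughout. Put $\theta_i=\sigma_\varepsilon^{-1}(F_i^\top F_i)^{1/2}(\beta_i^\top,\vartheta_i^\top)^\top$, and let $X_i$ be the same transform of the unit's least squares estimate. The $X_i$ are sufficient and independent, and
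$$X_i\sim\mathcal N(\theta_i,I_d).$$
A procedure is a family of estimators $\delta_i(X_1,\dots,X_M)$. Its risk for unit $i$ at $\boldsymbol\theta=(\theta_1,\dots,\theta_M)$ is $R_i(\boldsymbol\theta,\delta)=\mathsf E\|\delta_i-\theta_i\|^2$. This is the expected squared error of the unit's fitted values, divided by $\sigma_\varepsilon^2$.

**Definition 2.1 (Safety).** A procedure is *safe* if $R_i(\boldsymbol\theta,\delta)\le d$ for all $i$ and all $\boldsymbol\theta\in\mathbb R^{Md}$.

Safety is thus required even if both layers of the model are wrong. For a single observation $X\sim\mathcal N(\theta,I_d)$ we write $R(\theta,\delta)$ for the risk, and a safe estimator is a minimax one.

### 2.2. The Price of Safety

For $\Theta\subset\mathbb R^d$, let $\Pi(\Theta)$ be the smallest $\epsilon\ge0$ with the following property: for every estimator $\delta(X)$ there is a safe estimator $\delta'(X)$ such that
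$$R(\theta,\delta')\le R(\theta,\delta)+\epsilon\qquad\text{for all }\theta\in\Theta.$$
The next statement is the classical duality in the form that we need.

**Proposition 2.1 (Duality).** *The smallest $\epsilon$ exists, and*
$$\Pi(\Theta)=\sup_{G,H}\big\{\mathcal I(G*\varphi)-\mathcal I((G+H)*\varphi)\big\}.$$
*Here $G$ ranges over finitely supported probability measures on $\Theta$, and $H$ over finitely supported nonnegative measures on $\mathbb R^d$.*

The two layers correspond to two restrictions on $\Theta$.

**Definition 2.2 (Learnability Sets).** Let $S\in\{1,2,\dots,\infty\}$ and $p\in\{0\}\cup\{3,\dots,d\}$, with $(S,p)\ne(\infty,0)$. The class $\mathcal C(S,p)$ consists of the sets $\Theta\subset\mathbb R^d$ that

(i) are covered by $S$ balls of radius $\sqrt d$, and

(ii) lie within distance $\sqrt p$ of an affine subspace of codimension $p$.

Put $\Pi_d(S,p)=\sup_{\Theta\in\mathcal C(S,p)}\Pi(\Theta)$, and define $\tau$ by (1) with $d/0=\infty$.

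Condition (i) is void when $S=\infty$, and (ii) is void when $p=0$. The balls may overlap or be arbitrarily far apart. Larger random effects are handled by covering: subgroups of radius $r$ satisfy (i) with $S(1+2r/\sqrt d)^d$ balls.

In mutual transfer learning the set $\Theta$ is unknown, but each target can estimate it from the other units' summaries $X_{-i}$.

**Theorem 2.1 (Safe Conversion).** *For each $i$, let $\Theta_i=\Theta_i(X_{-i})\in\mathcal C(S,p)$, with $\{\theta\in\Theta_i\}$ measurable for every $\theta$. For every procedure $\delta$ there is a safe procedure $\delta'$ such that, for all $i$ and $\boldsymbol\theta$,*
$$R_i(\boldsymbol\theta,\delta')\le R_i(\boldsymbol\theta,\delta)+\Pi_d(S,p)+d\,P_{\boldsymbol\theta}(\theta_i\notin\Theta_i).$$

A poor choice of $\Theta_i$ enlarges the last term, but it never affects safety.

## 3. Computation

Theorem 2.1 is an existence result, obtained from a convex feasibility problem. For the posterior mean under a fitted population, a safe version can be written down.

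Let $G$ be a finitely supported probability measure and $m=G*\varphi$. The posterior mean is $\delta_G(X)=X+\nabla\log m(X)$. Stein (1981) showed that it is safe when $\sqrt m$ is superharmonic, which never holds for such $G$. We repair it by adding a Newtonian potential. Let $\psi$ be the solution of $-\Delta\psi=(\Delta\sqrt m)_+$ that vanishes at infinity, and define
$$\delta_G'(X)=X+2\nabla\log(\sqrt m+\psi)(X).\tag{3}$$

**Proposition 3.1 (An Explicit Safe Rule).** *The rule (3) is safe. If $G$ is supported on a set in $\mathcal C(S,p)$, then*
$$\int\big[R(\theta,\delta_G')-R(\theta,\delta_G)\big]\,G(d\theta)\le Cd\tau\exp\Big(-\frac{cd}{\tau^2\log^2(e\tau)}\Big).$$

If unit $i$ uses a $G$ fitted from $X_{-i}$, conditioning on $X_{-i}$ shows that the resulting procedure is safe, whatever the quality of the fit. Only unit summaries need to be communicated. Evaluating $\psi$ requires a $d$-dimensional integral, and we make no claim about running time.

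## 4. Theoretical Guarantees

We determine the price, and then apply it with sets estimated from the sources.

### 4.1. The Law of the Price

Put
$$L=\log_+(\tau/\sqrt d),\qquad \Pi^*=d\,\operatorname{erf}\big(L/(2\sqrt d)\big).$$

**Theorem 4.1 (Price of Safety).** *The following hold for all $d\ge3$ and all $(S,p)$ allowed in Definition 2.2.*

*(i) (Sharp law)* $\ |\Pi_d(S,p)-\Pi^*|\le C\sqrt d$.

*(ii) (Vanishing price)*
$$\Pi_d(S,p)\le Cd\tau\exp\Big(-\frac{cd}{\tau^2\log^2(e\tau)}\Big).$$

*(iii) (A hardest population) There is a finitely supported probability measure $G$, with at most $S$ atoms lying in a subspace of codimension $p$, that has the following property. If $\theta_1,\dots,\theta_M$ are drawn independently from $G$, then for every $M$, every $i$ and every safe procedure $\delta'$,*
$$\mathsf E\,R_i(\boldsymbol\theta,\delta')\ge\int R(\theta,\delta_G)\,G(d\theta)+\Pi^*-C\sqrt d.$$

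Part (iii) allows the procedure to know $G$. The price is therefore not caused by estimating the learnability structure, and additional source data cannot remove it.

**Corollary 4.1 (Phase Transitions).** *Let $d\to\infty$ and fix $\eta>0$.*

*(i) Suppose $p=0$.*

- *If $\log S=O(d)$, then $\Pi_d(S,0)$ is exponentially small in $d$.*
- *If $\log S\le(\frac14-\eta)d\log d$, then $\Pi_d(S,0)\to0$ faster than any power of $d$.*
- *If $(\frac14+\eta)d\log d\le\log S=o(d^{3/2})$, then*
$$\Pi_d(S,0)\sim\frac{2}{\sqrt{\pi d}}\Big(\log S-\frac d4\log d\Big).$$
- *If $d^{-3/2}\log S\to\kappa\in[0,\infty]$, then $\Pi_d(S,0)/d\to\operatorname{erf}(\kappa)$.*

*(ii) If $p\ge\sqrt d\log^2d$, then $\Pi_d(\infty,p)\to0$ faster than any power of $d$. If $3\le p=o(\sqrt d)$, then $\Pi_d(\infty,p)\sim\sqrt{d/\pi}\,\log(\sqrt d/p)$.*

*(iii) For a single ball, $\Pi(B(0,r))\to0$ if $r\le d^{3/4-\eta}$, whereas $\Pi(B(0,r))\ge\sqrt d$ for large $d$ if $r\ge Cd^{3/4}$.*

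To appreciate these statements, consider the two extremes. On a ball of radius $d^{3/4-\eta}$, much larger than the noise radius $\sqrt d$, the risk function of any estimator is matched or improved, up to $o(1)$, by a minimax estimator. When $p=0$ and $\log S\gg d^{3/2}$, Theorem 4.1(iii) gives a population for which the posterior mean has risk $o(d)$, while every safe procedure has risk $d-o(d)$.

### 4.2. Unknown Learnability Structure

Simple choices of $\Theta_i$ suffice, and they do not require recovering the subgroups.

**Corollary 4.2 (Safe Mutual Transfer).** *Suppose the matrices $F_i^\top F_i$ are equal and $M\ge2$. Let $\delta$ be any procedure.*

*(i) Fix $A\ge1$ and suppose $M\le A^d$. There is a safe procedure $\delta'$ such that*
$$R_i(\boldsymbol\theta,\delta')\le R_i(\boldsymbol\theta,\delta)+C_Ae^{-c_Ad}$$
*whenever $\|\theta_i-\theta_j\|\le A\sqrt d$ for some $j\ne i$. The constants $c_A,C_A>0$ depend only on $A$.*

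*(ii) Suppose $p\ge3$. There is a safe procedure $\delta'$ such that, whenever $\beta_1=\dots=\beta_M$,*
$$R_i(\boldsymbol\theta,\delta')\le R_i(\boldsymbol\theta,\delta)+\Pi_d(\infty,p)+d\,P\big(\chi_p^2>(M-1)p\big)$$
*for all $i$ and all values of the heterogeneous coefficients. The added risk is $O(\sqrt d\log d)$ if $M\ge d$. It vanishes faster than any power of $d$ if $M\ge5$ and $p\ge\sqrt d\log^2d$.*

In the regimes where the added risk vanishes, whatever accuracy in quadratic risk a transfer method achieves is compatible with a guarantee that no unit is harmed.

The constants are not optimized, so the results give no numerical guidance for small $d$, such as $d=8$ in the climate data. For one or two global features, the upper bounds with $p=0$ apply, but we do not claim that they are sharp. Out-of-sample loss and non-Gaussian errors are not covered.

## References

Armstrong, T. B., Kline, P., and Sun, L. Adapting to misspecification. arXiv:2305.14265, 2023.

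Berger, J. O. Selecting a minimax estimator of a multivariate normal mean. *Annals of Statistics*, 10:81–92, 1982.

Bhagwat, P., Strawderman, W. E., and George, E. I. Proper Bayes minimax multiple shrinkage estimation. arXiv:2607.23717, 2026.

Bickel, P. J. Minimax estimation of the mean of a normal distribution subject to doing well at a point. In *Recent Advances in Statistics*, pp. 511–528. Academic Press, 1983.

Blanchard, G., Fermanian, J.-B., and Marienwald, H. Estimation of multiple mean vectors in high dimension. arXiv:2403.15038, 2024.

Brown, L. D. Admissible estimators, recurrent diffusions, and insoluble boundary value problems. *Annals of Mathematical Statistics*, 42:855–903, 1971.

Cheng, C.-W., Qiao, X., and Cheng, G. Mutual transfer learning for massive data. In *Proceedings of the 37th International Conference on Machine Learning*, PMLR 119, 2020.

Duan, Y. and Wang, K. Adaptive and robust multi-task learning. *Annals of Statistics*, 51:2015–2039, 2023.

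George, E. I. Minimax multiple shrinkage estimation. *Annals of Statistics*, 14:188–205, 1986.

Green, E. J. and Strawderman, W. E. A James–Stein type estimator for combining unbiased and possibly biased estimators. *Journal of the American Statistical Association*, 86:1001–1006, 1991.

Hodges, J. L. and Lehmann, E. L. The use of previous experience in reaching statistical decisions. *Annals of Mathematical Statistics*, 23:396–407, 1952.

Ingber, A., Zamir, R., and Feder, M. Finite-dimensional infinite constellations. *IEEE Transactions on Information Theory*, 59:1630–1656, 2013.

James, W. and Stein, C. Estimation with quadratic loss. In *Proceedings of the Fourth Berkeley Symposium*, volume 1, pp. 361–379, 1961.

Jiang, W. and Zhang, C.-H. General maximum likelihood empirical Bayes estimation of normal means. *Annals of Statistics*, 37:1647–1684, 2009.

Kim, S.-J. Multi-task linear regression without eigenvalue lower bounds: Adaptivity, robustness, and safety. arXiv:2605.17126, 2026.

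Ling, C. and Belfiore, J.-C. Achieving AWGN channel capacity with lattice Gaussian coding. *IEEE Transactions on Information Theory*, 60:5918–5929, 2014.

Pan, S. J. and Yang, Q. A survey on transfer learning. *IEEE Transactions on Knowledge and Data Engineering*, 22:1345–1359, 2010.

Polyanskiy, Y., Poor, H. V., and Verdú, S. Channel coding rate in the finite blocklength regime. *IEEE Transactions on Information Theory*, 56:2307–2359, 2010.

Stein, C. Estimation of the mean of a multivariate normal distribution. *Annals of Statistics*, 9:1135–1151, 1981.

Talenti, G. Best constant in Sobolev inequality. *Annali di Matematica Pura ed Applicata*, 110:353–372, 1976.

Tan, Z. Improved minimax estimation of a multivariate normal mean under heteroscedasticity. *Bernoulli*, 21:574–603, 2015.

Verdú, S. Mismatched estimation and relative entropy. *IEEE Transactions on Information Theory*, 56:3712–3720, 2010.

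Vershynin, R. *High-Dimensional Probability*. Cambridge University Press, 2018.

---

# Supplementary Material

## S.1. Proofs of Proposition 2.1 and Theorem 2.1

We use Brown's (1971) identity: for a finite measure $\mu$ with finite second moment,
$$\inf_\delta\int R(\theta,\delta)\,\mu(d\theta)=d|\mu|-\mathcal I(\mu*\varphi).\tag{S1}$$
We also need a standard form of the minimax theorem.

**Lemma S.1.** *Fix $M\ge1$, a unit $i$, and a function $b:\mathbb R^{Md}\to[0,d]$. Suppose that for every finitely supported prior $\mu$, the Bayes risk for estimating $\theta_i$ is at most $\int b\,d\mu$. Then some estimator of $\theta_i$ has risk at most $b$ everywhere.*

*Proof.* Fix a finite parameter set and $0<\eta\le1$. The vectors that dominate the risk vector of some estimator on this set form a convex, upward closed set. If $b+\eta$ were not in it, separation would give a prior with Bayes risk at least $\int b\,d\mu+\eta$. Hence the sets
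$$\big\{\delta\in L^2(P_0):R_i(0,\delta)\le d+1,\ R_i(\boldsymbol\theta,\delta)\le b(\boldsymbol\theta)+\eta\big\},$$
indexed by $(\boldsymbol\theta,\eta)$, have the finite intersection property. They are bounded and convex. They are closed by Fatou's lemma, because the laws $P_{\boldsymbol\theta}$ are equivalent. They are therefore weakly compact and have a common point. ∎

*Proof of Proposition 2.1.* Let $D\ge0$ be the supremum in the statement. Write $m=G*\varphi$ and $f=(G+H)*\varphi$. If $\delta'$ is safe, (S1) gives
$$d(1+|H|)-\mathcal I(f)\le\int R(\theta,\delta')\,dG+d|H|.$$
Since $\int R(\theta,\delta_G)\,dG=d-\mathcal I(m)$, this reads
$$\int\big[R(\theta,\delta')-R(\theta,\delta_G)\big]\,dG\ge\mathcal I(m)-\mathcal I(f).\tag{S2}$$
Thus every valid $\epsilon$ is at least $D$. Note that (S2) holds for every finite $H$ with finite second moment.

Conversely, given $\delta$, let $b=\min\{d,R(\cdot,\delta)+D\}$ on $\Theta$ and $b=d$ elsewhere. Let $\mu$ be a finitely supported prior. If $\mu\{b<d\}=0$, the estimator $X$ has average risk $\int b\,d\mu$. Otherwise rescale $\mu$ so that its restriction $G$ to $\{b<d\}$ has mass one, and put $H=\mu-G$. By (S1), the Bayes risk is
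$$d(1+|H|)-\mathcal I(f)\le d|H|+d-\mathcal I(m)+D\le\int b\,d\mu.$$
Lemma S.1 with $M=1$ shows that $\epsilon=D$ is valid. ∎

*Proof of Theorem 2.1.* Fix $i$ and a finitely supported prior on $\boldsymbol\theta$. Given $X_{-i}=y$, apply the definition of $\Pi(\Theta_i(y))$ to the estimator $\delta_i(\cdot,y)$. It shows that the conditional Bayes risk is at most the posterior expectation of
$$\min\big\{d,\ R(\theta_i,\delta_i(\cdot,y))+\Pi_d(S,p)+d\,\mathbf 1\{\theta_i\notin\Theta_i(y)\}\big\}.$$
Integrate over $y$ and use the concavity of the minimum. The hypothesis of Lemma S.1 follows for
$$b(\boldsymbol\theta)=\min\big\{d,\ R_i(\boldsymbol\theta,\delta)+\Pi_d(S,p)+d\,P_{\boldsymbol\theta}(\theta_i\notin\Theta_i)\big\}.$$
Apply the lemma for each $i$. ∎

## S.2. Preliminaries for the Upper Bounds

In Sections S.2–S.5, $G$ is a finitely supported probability measure on some $\Theta\in\mathcal C(S,p)$, and $H$ is finitely supported. Put $m=G*\varphi$ and $f=(G+H)*\varphi\ge m$. Expectations refer to $X=\theta+Z$, where $\theta\sim G$ and $Z\sim\mathcal N(0,I_d)$ are independent. Define
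$$s=\frac{\nabla m}{m}=-\mathsf E[Z\mid X],\qquad a=\frac{\Delta m}{m}=\mathsf E\big[\|Z\|^2-d\mid X\big],\qquad Q=\|s\|^2.$$
Then $\mathcal I(m)=\mathsf EQ$, and Jensen's inequality gives
$$Q\le d+a,\qquad \mathsf E|a|\le\sqrt{2d},\qquad \mathsf Ea^4\le Cd^2.\tag{S3}$$
When $p\ge3$, we write $\tilde x$ for $x$ minus its nearest point in the subspace of Definition 2.2.

**Lemma S.2.** *There is a function $V>0$ with $(\mathsf EV(X)^{-4})^{1/4}\le C\tau/d$ such that*
$$\int V\psi^2\le\int\|\nabla\psi\|^2\tag{S4}$$
*for every $C^1$ function $\psi$ that vanishes at infinity.*

*Proof.* Suppose $\tau=S^{2/d}$, and let $\alpha_1,\dots,\alpha_S$ be the centers of the covering balls. The sharp Sobolev inequality (Talenti, 1976) states that
$$\pi d(d-2)\Big(\frac{\Gamma(d/2)}{\Gamma(d)}\Big)^{2/d}\|\psi\|_{2d/(d-2)}^2\le\int\|\nabla\psi\|^2.$$
The constant on the left is at least $c_0d$ for an absolute $c_0>0$. Let $\rho=S^{-1}\sum_j\varphi_{16}(\cdot-\alpha_j)$ and $V=c_0d\,\rho^{2/d}$. Since $\int\rho=1$, Hölder's inequality gives (S4). Some center satisfies $\|X-\alpha_j\|^2\le2d+2\|Z\|^2$, so
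$$V(X)^{-1}\le C(\tau/d)\,e^{\|Z\|^2/(8d)}.$$
The moment bound follows from $\mathsf Ee^{\|Z\|^2/(2d)}=(1-1/d)^{-d/2}\le2$.

Suppose instead that $\tau=d/p$, and take $V(x)=(p-2)^2/(4\|\tilde x\|^2)$. Hardy's inequality on the $p$-dimensional slices orthogonal to the subspace gives (S4). The moment bound follows from $\|\tilde X\|^2\le2p+2\chi_p^2$. ∎

## S.3. The Upper Bound in Theorem 4.1(i)

By Proposition 2.1, it suffices to prove $\mathcal I(m)-\mathcal I(f)\le\Pi^*+C\sqrt d$.

**Step 1: a pointwise inequality.** Put
$$u=\log(f/m)\ge0,\qquad z=e^{-u},\qquad y=e^{u/2}\nabla\log f,\qquad\psi=\frac{f-m}{\sqrt f}=2\sqrt m\,\sinh(u/2).$$
The function $u$ is smooth. Its gradient is a difference of posterior means and is therefore bounded. We have $\mathcal I(f)=\mathsf E\|y\|^2$ and $\sqrt z\,y=s+\nabla u$. Differentiating $\psi$ gives
$$W:=\frac{\|\nabla\psi\|^2}{m}=\Big\|\frac{1+z}{2}\,y-\sqrt z\,s\Big\|^2.$$
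Since $0<z\le1$, both of the following hold:
$$\tfrac12W\le\|y\|^2+zQ,\qquad \tfrac12W\le W\le\|y\|^2-(1+z)\,s\cdot(s+\nabla u)+zQ.$$
Hence
$$Q-\|y\|^2+\tfrac12W\le(1+z)\min\{Q,\,-s\cdot\nabla u\}.\tag{S5}$$

**Step 2: integration by parts.** Let $\chi:[0,\infty)\to[0,1]$ be a Borel function equal to one on $(L,\infty)$. The right side of (S5) is at most
$$(1-\chi(u))\,Q-(\chi(u)+e^{-u})\,s\cdot\nabla u.$$
For a Lipschitz function $F$ we have $\mathsf E[-s\cdot\nabla F(u)]=\int F(u)\,\Delta m=\mathsf E[aF(u)]$. We apply this with
$$F(u)=\int_0^u(\chi(v)+e^{-v})\,dv=\int_0^L\chi(v)\mathbf 1\{u>v\}\,dv+(u-L)_++1-e^{-u}.$$
Together with (S3), this yields
$$\mathcal I(m)-\mathcal I(f)+\frac12\int\|\nabla\psi\|^2\le\mathcal M(\chi)+\mathsf E\big[|a|(u-L)_+\big]+2\sqrt{2d},\tag{S6}$$
where
$$\mathcal M(\chi)=d\,\mathsf E[1-\chi(u)]+\int_0^L\chi(v)\,\mathsf E\big[a\mathbf 1\{u>v\}\big]\,dv.$$

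**Step 3: levels above $L$.** We have $(u-L)_+\le2e^{-L/2}\sinh(u/2)=e^{-L/2}\psi/\sqrt m$. By (S3) and Lemma S.2,
$$\mathsf E\big[|a|(u-L)_+\big]\le\frac12\int V\psi^2+\frac{e^{-L}}2\,\mathsf E\frac{a^2}{V}\le\frac12\int\|\nabla\psi\|^2+C\tau e^{-L}.$$
Since $\tau e^{-L}\le\sqrt d$, (S6) becomes
$$\mathcal I(m)-\mathcal I(f)\le\mathcal M(\chi)+C\sqrt d.\tag{S7}$$

**Step 4: the choice of $\chi$.** Let $T=\|Z\|^2$ and let $k$ be its density. For $0<w<1$, define $t(w)$ by $P(T>t(w))=w$ and put $J(w)=t(w)k(t(w))$. Set $J(0)=J(1)=0$. Because $(2tk(t))'=(d-t)k(t)$, every event $A$ of probability $w$ satisfies
$$\mathsf E\big[(T-d)\mathbf 1_A\big]\le\mathsf E\big[(T-d)\mathbf 1\{T>t(w)\}\big]=2J(w).$$
With $w(v)=P(u(X)>v)$, it follows that $\mathsf E[a\mathbf 1\{u>v\}]\le2J(w(v))$.

Fix $\kappa>0$. Put $\chi(v)=\min\{1,\kappa/J(w(v))\}$ if $v\le L$ and $v$ is not an atom of the law of $u(X)$. Put $\chi(v)=1$ otherwise. The atoms are countable, so the integral in $\mathcal M(\chi)$ is at most $2\kappa L$.

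Off the atoms, $w(u(X))$ agrees with the randomized probability transform of $-u(X)$, which is uniform on $(0,1)$. Therefore
$$\mathsf E[1-\chi(u)]\le\int_0^1\Big(1-\frac{\kappa}{J(w)}\Big)_+dw=\int_{\mathbb R}(g(x)-\kappa)_+\,dx,$$
where $g(x)=e^xk(e^x)$ is the density of $\log T$. This density is positive and strictly log-concave. We may thus choose $\kappa$ so that $E=\{g>\kappa\}$ is an interval of length $2L/d$, which is empty if $L=0$. Then
$$\mathcal M(\chi)\le d\int_E(g-\kappa)+2\kappa L=d\,P(\log T\in E).$$

**Step 5: normal approximation.** The variable $\sqrt{d/2}\,\log(T/d)$ is within $C/\sqrt d$ of $\mathcal N(0,1)$ in Kolmogorov distance. This follows from the Berry–Esseen theorem for $T$ and the elementary bound
$$\sup_x\Big|\Phi\Big(\sqrt{d/2}\,\big(e^{x\sqrt{2/d}}-1\big)\Big)-\Phi(x)\Big|\le\frac C{\sqrt d},$$
where $\Phi$ is the standard normal distribution function. On this scale, $E$ has length $L\sqrt{2/d}$. An interval of that length has normal probability at most $\operatorname{erf}(L/(2\sqrt d))$. Hence $\mathcal M(\chi)\le\Pi^*+C\sqrt d$, and (S7) completes the proof. ∎

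## S.4. Proof of Theorem 4.1(ii)

Note that $4\Delta\sqrt m=(2a-Q)\sqrt m$. The next lemma says that, for small $\tau$, the function $\sqrt m$ is superharmonic on nearly all of the mass of $m$.

**Lemma S.3.** *With $V$ as in Lemma S.2,*
$$\mathcal E:=\mathsf E\,\frac{(2a-Q)_+^2}{V}\le Cd\tau\exp\Big(-\frac{cd}{\tau^2\log^2(e\tau)}\Big).$$

The lemma implies the result. Indeed, put $\psi=\sqrt f-\sqrt m\ge0$ and expand $\mathcal I(f)=4\int\|\nabla\sqrt m+\nabla\psi\|^2$. Integration by parts and (S4) give
$$\mathcal I(m)-\mathcal I(f)=2\int\psi\sqrt m\,(2a-Q)-4\int\|\nabla\psi\|^2\le\int\big[2\psi\sqrt m\,(2a-Q)_+-4V\psi^2\big]\le\frac{\mathcal E}4.$$
Proposition 2.1 then gives Theorem 4.1(ii).

*Proof of Lemma S.3.* Write $\bar\tau=\tau\log(e\tau)\ge1$. We will construct a measurable vector field $v$ with $\|v\|\le2\sqrt d$ such that, for an absolute $c_1>0$,
$$P\Big(2Z\cdot v(X)+\|v(X)\|^2>-\frac{c_1d}{\bar\tau}\Big)\le Ce^{-cd/\bar\tau^2}.\tag{S8}$$

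Suppose this has been done. Since $Q\ge2s\cdot v-\|v\|^2$, we have $2a-Q\le\mathsf E[\xi\mid X]$, where
$$\xi=2(\|Z\|^2-d)+2Z\cdot v(X)+\|v(X)\|^2.$$
By (S8) and the chi-square tail bound, $P(\xi>0)\le Ce^{-cd/\bar\tau^2}$. Jensen's and Hölder's inequalities now give
$$\mathcal E\le\mathsf E[\xi_+^2/V]\le(\mathsf E\xi^8)^{1/4}(\mathsf EV^{-4})^{1/4}P(\xi>0)^{1/2}\le Cd\tau e^{-cd/\bar\tau^2}.$$
It remains to construct $v$.

**The case $\tau=d/p$.** Take $v(x)=-\frac1{18}\tilde x\,\mathbf 1\{\|\tilde x\|\le3\sqrt p\}$. Write $\tilde X=\tilde\theta+Z'$, where $\|\tilde\theta\|\le\sqrt p$ and $Z'$ is the $p$-dimensional projection of $Z$. With probability at least $1-Ce^{-cp}$,
$$\|Z'\|\le2\sqrt p\qquad\text{and}\qquad Z\cdot\tilde X=\|Z'\|^2+Z'\cdot\tilde\theta\ge p/2.$$
On this event, $2Z\cdot v+\|v\|^2\le-p/18+p/36=-p/36$. Since $p=d/\tau$, (S8) holds.

**The case $\tau=S^{2/d}$.** Call an atom $\theta$ *heavy* if $G(B(\theta,2\sqrt d))\ge e^{-d}/S$. Every atom in a covering ball of mass at least $e^{-d}/S$ is heavy. The remaining atoms therefore have total mass at most $e^{-d}$.

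Put $m_t=G*\varphi_t$, $s_t=\nabla\log m_t$, $t_*=e^{30}\tau$ and $\ell=\log t_*$. Define
$$A_t=(\log m_t)*\varphi_t,\qquad\Psi=\frac1{t_*}\int_1^{t_*}A_t\,dt.$$
We claim that on $B(\theta,2\sqrt d)$, for every heavy $\theta$,
$$\|\nabla\Psi\|^2\le K^2:=\frac{4d\ell}{t_*},\qquad\Delta\Psi\le-\frac d{t_*},\qquad\nabla^2\Psi\succeq-\frac{\ell}{t_*}I.\tag{S9}$$

To prove the claim, let $N_t=-\log[(2\pi t)^{d/2}m_t]\ge0$. For $x$ in this ball and $t\ge1$, heaviness gives
$$(N_t*\varphi_t)(x)\le d+\log S+\tfrac12\mathsf E(4\sqrt d+\|Z\|)^2\le\log S+14d=\frac{d\ell}2-d.\tag{S10}$$
Given an observation $y$ with noise variance $t$, let $\theta'$ be drawn from the posterior. Then $\mathsf E\,e^{\|y-\theta'\|^2/(2t)}=e^{N_t(y)}$, so Jensen's inequality gives $\|s_t\|^2\le2N_t/t$. By (S10), $\|\nabla A_t(x)\|^2\le d\ell/t$. Integrating in $t$ proves the first bound in (S9).

The heat equation gives
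$$\partial_tA_t=\big(\Delta\log m_t+\tfrac12\|s_t\|^2\big)*\varphi_t\ge\Delta A_t.$$
Differentiation under the integral is valid because $\log m_t$ and its derivatives grow at most polynomially. Using $N_{t_*}\ge0$ and (S10),
$$t_*\Delta\Psi(x)\le A_{t_*}(x)-A_1(x)\le-\frac{d\ell}2+(N_1*\varphi)(x)\le-d.$$
This is the second bound. The third follows from $\nabla^2\log m_t=t^{-2}\operatorname{Cov}(\theta'\mid y)-I/t\succeq-I/t$.

Now condition on a heavy $\theta$ and write $Z=r\omega$, with $\omega$ uniform on the unit sphere. Except with probability $Ce^{-cd}$, we have $\sqrt d/2\le r\le3\sqrt d/2$. Condition on such an $r$. Put $\epsilon=1/(2\ell)$ and $r'=(1+\epsilon)r\le2\sqrt d$.

Let $\bar\Psi(r)$ be the mean of $\Psi(\theta+r\omega)$ over $\omega$. By the divergence theorem and (S9), its derivative at any radius $\varrho\le2\sqrt d$ is at most $-\varrho/t_*$. Hence
$$\bar\Psi(r')-\bar\Psi(r)\le-\epsilon r^2/t_*.$$
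A $1$-Lipschitz function on the unit sphere deviates from its mean by more than $x$ with probability at most $2e^{-cdx^2}$ (Vershynin, 2018, Theorem 5.1.4). So, except with probability $4e^{-cd/(t_*\ell^3)}$, both $\Psi(\theta+r\omega)$ and $\Psi(\theta+r'\omega)$ are within $\epsilon r^2/(8t_*)$ of their means. On this event, the Hessian bound in (S9) gives
$$\epsilon\,Z\cdot\nabla\Psi(X)\le\Psi(\theta+r'\omega)-\Psi(\theta+r\omega)+\frac{\ell\epsilon^2r^2}{2t_*}\le-\frac{\epsilon r^2}{2t_*}.$$
Thus $Z\cdot\nabla\Psi(X)\le-d/(8t_*)$.

Finally, take $v=(32\ell)^{-1}\nabla\Psi\,\mathbf 1\{\|\nabla\Psi\|\le K\}$, so that $\|v\|\le K\le2\sqrt d$. On the event above,
$$2Z\cdot v+\|v\|^2\le-\frac{d}{128\,t_*\ell}+\frac{d}{256\,t_*\ell}=-\frac d{256\,t_*\ell}.$$
Since $t_*\ell\le C\bar\tau$ and $t_*\ell^3\le C\bar\tau^2$, this proves (S8). ∎

## S.5. Proof of Proposition 3.1

The function $(\Delta\sqrt m)_+$ is locally Lipschitz and has Gaussian decay. It is not identically zero, because $\Delta\sqrt m$ is nonzero and has integral zero. Its potential $\psi$ is therefore $C^2$, is comparable to $(1+\|x\|)^{2-d}$, and has gradient $O(\|x\|^{1-d})$ at infinity.

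Put $h=\sqrt m+\psi$. Then $\Delta h\le0$, and $\nabla h/h$ and $\Delta h/h$ grow at most polynomially. Stein's integration by parts gives
$$R(\theta,\delta_G')=d+4\,\mathsf E_\theta[\Delta h/h]\le d.$$

For the risk bound, the Cauchy–Schwarz inequality and (S4) give
$$\|\nabla\psi\|_2^2=\frac14\int\psi\sqrt m\,(2a-Q)_+\le\frac14\|\nabla\psi\|_2\sqrt{\mathcal E}.$$
So $\|\nabla\psi\|_2\le\sqrt{\mathcal E}/4$. The excess Bayes risk is the mean squared distance from the posterior mean. Using $m\le h^2$ and $m\psi^2/h^2\le\sqrt m\,\psi$, it equals
$$\int\frac m{h^2}\|2\nabla\psi-\psi s\|^2\le8\|\nabla\psi\|_2^2+2\int Q\sqrt m\,\psi\le\frac{\mathcal E}2+\frac12\Big(\mathcal E\cdot\mathsf E\frac{Q^2}V\Big)^{1/2}.$$
By (S3) and Lemma S.2, $\mathsf E[Q^2/V]\le Cd\tau$. Lemma S.3 completes the proof. ∎

## S.6. The Lower Bounds in Theorem 4.1

We construct a finitely supported probability measure $G$, with at most $S$ atoms in a subspace of codimension $p$, and a finite measure $H$ with finite second moment, such that
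$$\mathcal I(G*\varphi)-\mathcal I((G+H)*\varphi)\ge\Pi^*-C\sqrt d.\tag{S11}$$

By (S2), this gives the lower bound in (i). It also gives (iii). To see this, average $\delta_i'$ over the marginal law of $X_{-i}$, which is independent of $(\theta_i,X_i)$. By Jensen's inequality, the result is a safe estimator based on $X_i$ alone with no larger average risk. Then (S2) applies to it.

If $\tau<8\sqrt d$, then $\Pi^*\le C\sqrt d$ and we may take $H=0$. Assume from now on that $\tau\ge8\sqrt d$, so that $p\le\sqrt d/8$. If $S=\infty$, replace it by a finite integer with $S^{2/d}\ge\tau$. We work in $\mathbb R^q$, where $q=d-p$.

**Step 1: a random population.** Put
$$\sigma^2=\tau/8\ge\sqrt d,\qquad\nu^2=\frac{\sigma^2}{1+\sigma^2}\in[\tfrac12,1),\qquad\lambda=(2\pi e\nu^2)^{-q/2}e^{-L/2}.$$
In this section, $\mathsf E$ and $P$ refer to the reference model $X=\alpha+Z$ with $\alpha\sim\mathcal N(0,\sigma^2I_q)$. Its marginal density is $\bar m=\varphi_{1+\sigma^2}$, and its posterior is $\mathcal N(\nu^2X,\nu^2I_q)$. Define
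$$\iota(\alpha,x)=\log\big[\varphi_{\nu^2}(\alpha-\nu^2x)/\lambda\big].$$
In the reference model, $\iota=\iota(\alpha,X)$ has the law of $(L+q-\chi_q^2)/2$.

Let $\mathcal B$ be the centered ball of volume $S/\lambda$. A ball of radius $\varrho$ has volume at most $(2\pi e\varrho^2/q)^{q/2}$. The squared radius of $\mathcal B$ is therefore at least $q\nu^2S^{2/q}\ge4q\sigma^2$, and $P(\alpha\notin\mathcal B)\le e^{-cq}$.

Draw $\alpha_1,\dots,\alpha_S$ independently and uniformly from $\mathcal B$, and write $\mathbb E$ for expectation over this draw. Let $G$ put mass $\varphi_{\sigma^2}(\alpha_j)/\lambda$ at $\alpha_j$, and let $H=e^L\mathcal N(0,\sigma^2I_q)$. Then $\mathbb E|G|\le1$; we normalize at the end. With $z_j=x-\alpha_j$ and $\iota_j=\iota(\alpha_j,x)$, the functions $m=G*\varphi$ and $f=(G+H)*\varphi$ satisfy
$$m=\bar m\sum_je^{\iota_j},\qquad\nabla m=-\bar m\sum_je^{\iota_j}z_j,\qquad f=m+e^L\bar m.$$

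We use the following four facts, in which $\chi$ is any function of $(\alpha,X)$ with values in $[0,1]$.

(a) $\mathbb E\sum_jF(\alpha_j)=\mathsf E[e^{-\iota}F(\alpha)\mathbf 1_{\mathcal B}(\alpha)\mid X=x]$. Both sides equal $\lambda\int_{\mathcal B}F$.

(b) $\|\mathsf E[Z\chi\mid X=x]\|\le\zeta(x):=1+\|x\|/(1+\sigma^2)$, because $Z$ has conditional mean $x/(1+\sigma^2)$ and conditional covariance $\nu^2I$. Moreover, $\mathsf E\zeta(X)^2\le2+2q/(1+\sigma^2)\le C\sqrt d$.

(c) $|\mathsf E[\|Z\|^2\chi]-q\,\mathsf E\chi|\le\sqrt{2q}$.

(d) $\mathsf E[\|Z\|^2e^{-|\iota-t|}]\le C\sqrt q$ for all $t$. This follows from (c) and the bound $C/\sqrt q$ on the density of $\chi_q^2$.

**Step 2: the information of $m$ is large.** Let $b_j=\mathbf 1\{\iota_j>0\}$, $\gamma=-\sum_jb_jz_j$ and $Y_k=\sum_{j\ne k}b_jz_j$. At every $x$,
$$\frac{\|\nabla m\|^2}m\ge2\gamma\cdot\nabla m-\|\gamma\|^2m=\bar m\sum_ke^{\iota_k}\big[b_k\|z_k\|^2+2(1-b_k)\,z_k\cdot Y_k-\|Y_k\|^2\big].$$
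The vector $Y_k$ is a sum of independent terms and is independent of $\alpha_k$. Its law does not depend on $k$. By (a) and (b),
$$\|\mathbb EY_k\|\le\zeta(x),\qquad\mathbb E\|Y_k\|^2\le\zeta(x)^2+\mathsf E\big[\|Z\|^2e^{-|\iota|}\mid X=x\big].$$
Likewise, $\|\mathbb E\sum_ke^{\iota_k}(1-b_k)z_k\|\le\zeta(x)$ and $\mathbb E\sum_ke^{\iota_k}\le1$. Take $\mathbb E$, integrate over $x$, and use (b)–(d):
$$\mathbb E\,\mathcal I(m)\ge\mathsf E\big[\|Z\|^2\mathbf 1\{\iota>0,\ \alpha\in\mathcal B\}\big]-3\,\mathsf E\zeta^2-\mathsf E\big[\|Z\|^2e^{-|\iota|}\big]\ge q\,P(\iota>0)-C\sqrt d.\tag{S12}$$

**Step 3: the information of $f$ is small.** Write
$$\nabla f=-\bar m\Big(\sum_{\iota_j>L}e^{\iota_j}z_j+Y\Big),\qquad Y=\frac{e^Lx}{1+\sigma^2}+\sum_{\iota_j\le L}e^{\iota_j}z_j.$$
Since $f\ge\bar m\,(e^L+\sum_{\iota_j>L}e^{\iota_j})$, the Cauchy–Schwarz inequality gives
$$\frac{\|\nabla f\|^2}f\le\bar m\Big(\sum_{\iota_j>L}e^{\iota_j}\|z_j\|^2+e^{-L}\|Y\|^2\Big).$$
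Split $\mathbb E\|Y\|^2$ into its squared mean and its variance. By (a) and (b),
$$\mathbb E\|Y\|^2\le\frac{2e^{2L}\|x\|^2}{(1+\sigma^2)^2}+2\zeta(x)^2+\mathsf E\big[\|Z\|^2e^\iota\mathbf 1\{\iota\le L\}\mid X=x\big].$$
As $e^Lq/(1+\sigma^2)\le8\sqrt d$, integration over $x$ gives
$$\begin{aligned}\mathbb E\,\mathcal I(f)&\le\mathsf E\big[\|Z\|^2\mathbf 1\{\iota>L\}\big]+16\sqrt d+2\,\mathsf E\zeta^2+\mathsf E\big[\|Z\|^2e^{-|\iota-L|}\big]\\&\le q\,P(\iota>L)+C\sqrt d.\end{aligned}\tag{S13}$$

**Step 4: conclusion.** By (S12), (S13) and the Berry–Esseen theorem,
$$\mathbb E[\mathcal I(m)-\mathcal I(f)]\ge q\,P(|\chi_q^2-q|<L)-C\sqrt d\ge q\operatorname{erf}\Big(\frac L{2\sqrt q}\Big)-C\sqrt d\ge\Pi^*-C\sqrt d.$$
The last step uses $d-\sqrt d/8\le q\le d$.

Embed $G$ and $H$ in $\{0\}^p\times\mathbb R^q$. This adds $p|G|$ to $\mathcal I(m)$ and $p(|G|+e^L)$ to $\mathcal I(f)$. Their difference falls by $pe^L=p\tau/\sqrt d\le\sqrt d$, so its expectation is still at least $D:=\Pi^*-C\sqrt d$ after enlarging $C$.

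If $D\le0$, then (S11) holds with $H=0$. Otherwise $D\ge D\,\mathbb E|G|$, so some realization satisfies $\mathcal I(m)-\mathcal I(f)\ge D|G|$. The functional $\mathcal I$ is homogeneous of degree one. Dividing $G$ and $H$ by $|G|$ proves (S11). ∎

## S.7. Proofs of the Corollaries

*Proof of Corollary 4.1.* The vanishing statements in (i) and (ii) follow from Theorem 4.1(ii). The hypotheses give $\tau=O(1)$, $\tau\le d^{1/2-2\eta}$ and $\tau\le\sqrt d/\log^2d$, respectively.

For the other statements in (i) and (ii), note that
$$L=\frac2d\Big(\log S-\frac d4\log d\Big)_+\quad\text{if }p=0,\qquad L=\log_+\frac{\sqrt d}p\quad\text{if }S=\infty.$$
If $L\to\infty$ and $L=o(\sqrt d)$, then $\Pi^*\sim L\sqrt{d/\pi}\gg\sqrt d$. If $L/(2\sqrt d)\to\kappa$, then $\Pi^*/d\to\operatorname{erf}(\kappa)$. Theorem 4.1(i) gives the claims.

For (iii), the ball $B(0,r)$ is covered by at most $(1+2r/\sqrt d)^d$ balls of radius $\sqrt d$, and Theorem 4.1(ii) gives the first claim. For the second, use Section S.6 with $p=0$ and $S=\lceil(A\sqrt d)^{d/2}\rceil$. If $A$ is a large absolute constant, the right side of (S11) is at least $\sqrt d$ for large $d$. The atoms lie in $\mathcal B$, whose radius is at most $C\sqrt d\,(S/\lambda)^{1/d}\le Cd^{3/4}$. Now apply (S2). ∎

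*Proof of Corollary 4.2.* For (i), let $\Theta_i=\bigcup_{j\ne i}B(X_j,(A+2)\sqrt d)$. This set is covered by at most $M(5+2A)^d$ balls of radius $\sqrt d$, so we may take $p=0$ in Definition 2.2 and $\tau\le A^2(5+2A)^2$. If $\|\theta_i-\theta_j\|\le A\sqrt d$, then
$$P(\theta_i\notin\Theta_i)\le P\big(\|X_j-\theta_j\|>2\sqrt d\big)\le e^{-d/2}.$$
Apply Theorems 2.1 and 4.1(ii).

For (ii), let $E=(F_1^\top F_1)^{1/2}(\{0\}^p\times\mathbb R^q)$, and let $\bar X_{-i}$ be the average of the $X_j$ with $j\ne i$. Take $\Theta_i$ to be the $\sqrt p$-neighborhood of $\bar X_{-i}+E$, which belongs to $\mathcal C(\infty,p)$. When the $\beta_j$ are equal, all $\theta_j$ lie in one translate of $E$. The squared distance from $\theta_i$ to $\bar X_{-i}+E$ then has the law of $\chi_p^2/(M-1)$, and Theorem 2.1 gives the stated inequality.

The probability in that inequality is at most $1/(M-1)$, and it is at most $e^{-p/2}$ when $M\ge5$. The last two claims follow from Theorem 4.1(i) and (ii), respectively. ∎
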